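# Learning Sparse Causal Models with Hubs: A Dichotomy for Immersion-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen, Mooij and Heskes showed that a causal model of bounded node degree can be learned in polynomial time from a faithful independence oracle, with latent variables and selection bias allowed. We determine exactly how far this extends among classes of skeletons closed under immersion, which include all classes defined by upper bounds on the degrees. Such a class can be learned in polynomial time if and only if it omits some complete bipartite graph $K_{2,t}$ and some coned comb. Otherwise $\Omega(2^{N/2})$ tests are needed for $N$ variables. The algorithm replaces the degree by a smaller parameter, the core degree $k$, and takes time $N^{O(k)}$ for fixed $k$. A linear exponent is unavoidable. In particular, one hub of arbitrary degree can be handled if all other degrees are at most three, but not if they are at most four.

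## 1 Introduction

Guarantees for causal discovery usually assume that the model is sparse. Claassen, Mooij and Heskes (2013) proved that if every node has degree at most $k$, their FCI+ algorithm finds the complete causal model with $O(N^{2(k+2)})$ independence tests. A single highly connected variable makes this bound useless, however sparse the rest of the graph is. It is therefore natural to ask which weaker forms of sparsity still allow efficient learning.

We answer this question for all forms of sparsity that, like degree bounds, are preserved under graph immersion. The tractable classes extend beyond bounded degree. They contain models in which one node has linearly many parents and spouses, and in which some pair can only be separated by sets of linear size.

**Graphical causal models**

Let $\mathcal M$ be the maximal ancestral graph (MAG) of a causal DAG, over a set $V$ of $N$ observed variables (Richardson and Spirtes, 2002). Its *skeleton* is the underlying undirected graph.

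A node $u$ is *anterior* to $v$ if $u=v$, or if some path from $u$ to $v$ leaves each node through a tail. We write $Ant(S)$ for the nodes anterior to a member of $S$, and call $S$ *anterior* if $Ant(S)=S$. Unions and intersections of anterior sets are anterior. The set $De(v)$ consists of $v$ and its descendants.

An arrowhead at $u$ on an edge to $v$ implies $u\notin Ant(v)$. A node with an arrowhead has no undirected edge. Nodes joined by $\leftrightarrow$ are *spouses*, and a *district* is a connected component of the bi-directed edges. On a *collider path* or *collider walk*, all inner nodes are colliders. A single edge counts as one.

We use the augmentation criterion of Richardson and Spirtes (2002, Theorem 3.18) in the following form.

> **(S)** Nodes $x,y\notin Z$ are $m$-connected given $Z$ iff some walk from $x$ to $y$ inside $Ant(\{x,y\}\cup Z)$ has no noncollider in $Z$.

Cutting out closed subwalks turns such a walk into a path with the same property. Two consequences are used often:

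- If $F$ is anterior and contains $x,y$, then $F\setminus\{x,y\}$ separates them iff $F$ contains no collider walk between them.
- Nonadjacent nodes $x,y$ have no collider walk between them inside $Ant(x,y)$.

A walk is *$Z$-active* if its inner nodes are colliders exactly when they lie in $Z$. If $x,y$ are $m$-connected given $Z$, they are joined by a $Z$-active walk inside $Ant(\{x,y\}\cup Z)$ that visits them only at its ends. To obtain it, take an $m$-connecting path, detour from each collider to a nearest descendant in $Z$ and back, and trim the ends.

**C-LEARN on a class of graphs**

The learner has an oracle that decides $x\perp\!\!\!\perp y\mid Z$ in constant time. The oracle is *faithful*: independence coincides with $m$-separation in $\mathcal M$. In the task C-LEARN($\mathcal C$), the skeleton of $\mathcal M$ is promised to lie in a class $\mathcal C$ of simple graphs. The output is the completed partial ancestral graph (PAG), which represents the Markov equivalence class of $\mathcal M$.

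**Definition 1.** A graph $H$ is **immersed** in $G$ if its nodes can be mapped to distinct nodes of $G$, and its edges to edge-disjoint paths between the images of their ends. A class is **immersion-closed** if it contains every graph immersed in one of its members.

The **coned comb** $D_t$ consists of a path $q_1,\dots,q_t$, a tooth $v_i$ adjacent to each $q_i$, and a hub adjacent to all these $2t$ nodes. For a node set $U$, the *boundary* $\partial U$ is the set of edges with exactly one end in $U$.

**Definition 2.** A **$k$-partition at $y$** divides the nodes other than $y$ into *parts*: one possibly empty **core** with at most $k$ boundary edges, and any number of **cells** with at most three boundary edges each. A graph has **core degree** at most $k$ if there is a $k$-partition at every node.

Maximum degree $k$ implies core degree at most $k$, since all nodes other than $y$ can be put in the core. If $k\ge3$, core degree at most $k$ implies that any two nodes are joined by at most $k$ edge-disjoint paths. In particular, they have at most $k$ common neighbours.

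**Theorem 1.** There is an absolute constant $c$ with the following property. For each fixed $k\ge3$, the completed PAG of a MAG of core degree at most $k$ can be learned from a faithful oracle with $O(N^{ck})$ tests and time. Every algorithm for this task needs $\Omega(N^{k-1})$ tests in the worst case.

**Theorem 2.** Let $\mathcal C$ be immersion-closed.

1. If $\mathcal C$ omits some $K_{2,t}$ and some $D_t$, then it has bounded core degree, and C-LEARN($\mathcal C$) can be solved in polynomial time.
2. Otherwise C-LEARN($\mathcal C$) needs $\Omega(2^{N/2})$ tests in the worst case.

The upper bounds are deterministic and allow latent variables and selection bias. The lower bounds hold for randomized algorithms, without selection bias, and even when the skeleton is given.

**Corollary 3.** Fix bounds $\Delta_1\ge\Delta_2\ge\cdots$ in $\{2,3,\dots,\infty\}$. Let $\mathcal C$ consist of the graphs whose $i$-th largest degree is at most $\Delta_i$ for all $i$. Then C-LEARN($\mathcal C$) is polynomial iff either $\Delta_1<\infty$, or $\Delta_2<\infty$ and some $\Delta_i\le3$.

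The case $\Delta_1<\infty$ is the one settled by Claassen et al. Proofs of all lemmas are in Appendix A.

## 2 Why one hub can make learning hard

Let $T$ be a tree of bi-directed edges on $N-2$ nodes, with root $r$. Add a node $x\leftrightarrow r$ and a node $y$ adjacent to all of $T$. For each subtree $P$ containing $r$, define $\mathcal M(P)$ by making the nodes of $P$ parents of $y$, and the other nodes of $T$ spouses of $y$. These models have the same skeleton. Each comes from a DAG with one latent variable per bi-directed edge and no selection.

**Lemma 1.** The graphs $\mathcal M(P)$ are pairwise inequivalent MAGs, and every set separating $x$ from $y$ in $\mathcal M(P)$ contains $P$. If there are $m$ choices of $P$, an algorithm that is correct on each with probability at least $2/3$ needs at least $2m/3-1$ tests in the worst case.

Three choices of tree give our lower bounds.

- **A star** centred at $r$ gives $m=2^{N-3}$. The skeleton is immersed in $K_{2,N-1}$, with the edge $r-y$ routed through the spare node.
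- **A comb** gives $m\ge2^{\lfloor(N-3)/2\rfloor}$. In a large $D_t$, take $x=v_1$ and $r=q_1$, and let $T$ consist of the first $N-2$ nodes of $q_1,q_2,v_2,q_3,v_3,\dots$.
- **A spider** with $k-1$ legs of nearly equal length gives $m\ge((N-3)/(k-1))^{k-1}$. Its skeleton has core degree at most $k$. At $y$, use the core $\{x,r\}$ and singleton cells. At $r$, use the single cell $\{x\}$. All other nodes have degree at most three.

The comb suggests why degree four matters. A branching node of a district of ancestors of $y$ needs three bi-directed edges, and a fourth edge to reach $y$.

## 3 Independence based causal discovery

### 3.1 Earlier work

FCI (Spirtes et al., 2000) first searches for separating sets and then orients edges. Given the true skeleton and one separating set for each nonadjacent pair, the rules of Zhang (2008) produce the completed PAG in polynomial time. It therefore suffices to find these sets.

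FCI+ finds them by guessing neighbours of both nodes and closing the guess under known separating sets. L-MARVEL (Akbari et al., 2021) uses $O(N^2+N\Delta^2 2^\Delta)$ tests, where $\Delta$ bounds the size of a district together with its parents. Neither bound is polynomial for the models of §2 when $T$ is a path, although their core degree is at most three. Local FCI (Chen et al., 2021) allows hubs, but assumes small local separators and further properties of the distribution.

For distributions faithful to a DAG on the observed variables, Franquesa Monés et al. (2026) need $N^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. Following Shiragur et al. (2024), they grow a set closed under ancestors. We adopt this strategy in §4.4.

For Markov networks, Korhonen et al. (2024) show that a bound on the number of disjoint paths between any two nodes suffices. The coned comb shows that it does not suffice for MAGs. Lemma 1 uses the familiar device of hiding one separating set, as in the lower bound of Akbari et al.

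### 3.2 What one independence reveals

**Lemma 2.** Suppose $x\perp\!\!\!\perp y\mid Z$.

1. Delete nodes from $Z$ one at a time, keeping the independence, until no deletion is possible. The result, $Sep(x,y)$, lies in $Ant(x,y)$.
2. Add nodes to $Z$ in the same way, and finally add $x,y$. The result, $Ext(x,y)$, is anterior and contains no collider walk between $x$ and $y$.

A pair is *resolved* once both sets have been stored. It is *pending* if it is nonadjacent in $\mathcal M$ but not resolved. A set is *finished* if it is anterior and contains no pending pair. The skeleton on a finished set is known.

We use the **hierarchy** of Claassen et al. The set $HIE(S)$ is the smallest superset of $S$ that contains $Sep(u,v)$ whenever it contains a resolved pair $u,v$. It lies in $Ant(S)$ by Lemma 2. We need the following variants of their result on hierarchies.

**Lemma 3.** Let $Q=HIE(S)$.

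1. Suppose $Q$ contains no pending pair. If a $Q$-active walk joins two distinct nodes of $Q$, then so does a collider path inside $Q$.
2. Suppose $\{x,y\}$ is the only pending pair in $Q$, and $x,y\in Q\subseteq Ant(x,y)$. Suppose a $Q$-active walk from $x$ to $y$ has a collider and visits $x,y$ only at its ends. Then there are a common neighbour $u$ of $x,y$, a node $h\in\{x,y\}$, and a walk from $u$ to $h$ inside $Ant(h)$ that starts with an arrowhead at $u$ and has no noncollider in $Q$.

## 4 Separating sets around hubs

### 4.1 Cores and cells

The two hard families are the only obstructions to bounded core degree.

**Lemma 4.** If neither $K_{2,t}$ nor $D_t$ is immersed in $G$, then $G$ has core degree at most $36t^2\,4^{12t}$.

The proof follows the use of important cuts by Marx and Wollan (2014) for packing edge-disjoint spiders. From now on, $\mathcal M$ has core degree at most $k\ge3$, and $A$ is a finished set.

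### 4.2 Districts form chains

Let $h$ be a node such that $A\cup\{h\}$ is anterior, where $h\in A$ is allowed. We work in the subgraph induced by $A\cup\{h\}$, with the restriction of a $k$-partition at $h$. Let $U_0$ be a union of parts that includes the core and has $|\partial U_0|\le4k$.

A cell outside $U_0$ is a **passage** if two of its boundary edges are bi-directed edges inside $Ant(h)$, and their ends in the cell are joined by a bi-directed path inside both the cell and $Ant(h)$. This path may have length zero.

Start from a bi-directed edge of $\partial U_0$ that lies inside $Ant(h)$. While the current edge enters a passage, continue with the other of its two edges. The process ends in $U_0$ or in a *terminal* cell that is not a passage. If any passages were visited, their union is a **chain**. Doing this for all starting edges, put
$$U=U_0\cup(\text{terminal cells}),\qquad W'=Ant(h)\cup(\text{chains}).$$

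**Lemma 5.**

1. There are at most $4k$ chains, and $|\partial U|\le16k$.
2. Every passage has a third boundary edge, its *exit*, which is directed outwards and lies inside $Ant(h)$. Every chain $R$ is anterior. Its only boundary edges with an arrowhead in $R$ are its end edges $a\leftrightarrow b$ and $b'\leftrightarrow a'$, where $b,b'\in R$ and $a,a'\in U$.
3. An edge inside $W'$ that is not inside a single part has both ends in $Ant(h)$.
4. A bi-directed path inside $W'$ that starts in $U_0$ stays within $U$ and the chains.

We will treat $U$ by guessing nodes on a small boundary. A chain may be long, but the part of it that we need can be recovered from a constant number of guesses.

### 4.3 Capturing the chains

Call $(p,q,r)$ a *straight triple* if $p-q-r$ is a path in $A$, the nodes $p,r$ are nonadjacent, and $q\in Sep(p,r)$. These are exactly the unshielded noncolliders in $A$.

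Choose adjacent $u,v\in A$ and a set $J$ of their common neighbours in $A$. Consider the walks $v,w_1,w_2,\dots$ in $A$ whose consecutive triples are all straight, and for which $w_1\in J$ or $(u,v,w_1)$ is straight. The **shadow** of $(u,v,J)$ consists of $v$ and all nodes on these walks. There are at most $2^kN^2$ shadows. Guessing a local orientation in this way is similar to IDA (Maathuis et al., 2009).

**Lemma 6.** If an edge inside $A$ has an arrowhead at $v$, then $De(v)\cap A$ is a shadow, and $A\setminus De(v)$ is anterior.

**Definition 3.** A **piece** is one of the following sets.

- A single node of $V$.
- A **blanket**. Remove at most three shadows from $A$ to obtain $A'$, and choose $b\in A'$. Take $b$ and all $v\in A'$ that are dependent on $b$ given $A'\setminus\{b,v\}$.
- A **track**. Remove at most three nodes from the skeleton on $A$. Take the nodes of a shortest path between two chosen nodes, with ties broken arbitrarily.

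A **candidate** is the hierarchy of a union of at most $70k$ pieces, or a set $Ext(u,v)\cap A$ for a resolved pair. We say that a candidate $Q$ separates $x,y$ if $Q\setminus\{x,y\}$ does.

Blankets are Markov blankets computed by total conditioning, as in Pellet and Elisseeff (2008). Candidates can be listed without knowing any $k$-partition. The next two lemmas show that they suffice.

**Lemma 7.** Let $y\notin A$, with $A\cup\{y\}$ anterior. If $x\in A\cap Ant(y)$ is not adjacent to $y$, then a candidate separates $x,y$.

**Lemma 8.** Let $x\in A$ and $y\notin A$, with neither anterior to the other. Suppose $\{x,y\}$ is the only pending pair in $W=Ant(x,y)$. If $A\cup\{y\}$ is anterior, or if $y$ has at most $k+1$ neighbours in $W$, then a candidate separates $x,y$.

### 4.4 Search strategy

We do not know which nodes can be added to $A$ next. We therefore keep a block $C$ of possible additions, and shrink it whenever a stored set $Ext$ splits it.

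**Lemma 9.** Let $C$ be nonempty and disjoint from $A$, with $A\cup C$ anterior. Suppose that every stored set $Ext$ that meets $C$ contains $C$, and that no pending pair has a separating set of size at most $k+1$. If $A\cup C$ contains a pending pair, then a candidate separates some pending pair in $A\cup C$.

## 5 Implementing C-LEARN for bounded core degree

To *resolve* a pair means to store the two sets of Lemma 2 and delete its edge from the working graph $G$.

**Algorithm 1**

```
In : variables V, independence oracle, bound k on the core degree
Out: completed PAG
 1: G ← complete graph on V;  A ← ∅
 2: resolve every pair with a separating set of size ≤ k+1
 3: while A ≠ V do
 4:     C ← V \ A
 5:     repeat
 6:         while a stored set F = Ext(u,v) has ∅ ≠ F∩C ≠ C do C ← F∩C
 7:         test the edges of G inside A∪C against the candidates;
            at the first independence, resolve that pair and stop
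 8:     until line 7 finds no independence
 9:     A ← A∪C
10: orient G by the rules of Zhang (2008), using the sets Sep
```

**Correctness**

Only nonadjacent pairs are ever resolved. Assume that $A$ is finished at line 4. The set $A\cup C$ starts as $V$. It stays anterior in line 6, because
$$A\cup(F\cap C)=A\cup\bigl(F\cap(A\cup C)\bigr).$$
Lines 2 and 6 ensure the other hypotheses of Lemma 9. So when line 7 finds nothing, $A\cup C$ is finished. By induction the loop ends with $V$ finished, and line 10 returns the completed PAG.

**Complexity analysis**

Line 2 makes $O(N^{k+3})$ tests to find independences, and resolving a pair costs another $O(N^2)$. Each execution of line 7 resolves a pair or leads to an enlargement of $A$, so there are at most $N^2$ executions.

For fixed $k$ there are $O(N^7)$ pieces, and hence $O(N^{490k})$ candidates. Shadows are computed by a search over ordered pairs of adjacent nodes. Blankets, tracks and hierarchies also take polynomial time of fixed degree. The total time is therefore $O(N^{ck})$ for an absolute constant $c$. With the spiders of §2, this proves **Theorem 1**.

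Suppose an immersion-closed class omits some $K_{2,t}$ and some $D_t$. It then omits both for one common $t$, and Lemma 4 and Theorem 1 apply. Otherwise it contains all $K_{2,t}$ or all $D_t$, and the stars or combs of §2 apply. This proves **Theorem 2**.

The classes in **Corollary 3** are immersion-closed, because the image of a node has at least the degree of that node. Such a class contains all $K_{2,t}$ iff $\Delta_2=\infty$. It contains all $D_t$ iff $\Delta_1=\infty$ and every $\Delta_i\ge4$. The corollary follows.

## 6 Discussion

Among immersion-closed classes, bounded core degree is the exact condition for polynomial causal discovery. No such class has a complexity strictly between polynomial and exponential. The lower bounds count tests, so they need no assumption such as P $\ne$ NP.

The gain over FCI+ lies in the range of models covered. Our constant $c$ is large, and FCI+ has the better bound when the maximum degree is close to the core degree. The results also concern an exact oracle. By Lemma 1, large conditioning sets cannot be avoided, which matters for finite samples.

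Two questions remain open here. One is the best constant in the exponent. The other is whether the same two obstructions govern all classes closed under topological minors.

## Appendix A. Proofs

**Lemma 1.** *(hidden subtrees)*

*Proof.* All directed edges end in $y$, so the graph is ancestral. A nonadjacent pair without $y$ is an anterior set, and is separated by $\varnothing$. The remaining nonadjacent pair $x,y$ is separated by $P$, since $Ant(x,y)=P\cup\{x,y\}$ contains no spouse of $y$. Thus $\mathcal M(P)$ is a MAG.

Consider a test of $u,v$ given $Z$. Let $P(Z)$ be the component of $r$ in the forest that $Z$ induces in $T$, or $\varnothing$ if $r\notin Z$. We claim that the answer is the same for all $P\ne P(Z)$.

If $y\notin\{u,v\}\cup Z$, then this set is anterior and its induced graph does not depend on $P$. So assume that it contains $y$. If $x\notin\{u,v\}$, then $u,v$ are adjacent or both have edges into $y\in Z$. They are dependent in either case.

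Now let $u=x$ and $P\neq P(Z)$. If $P\not\subseteq Z$, choose $w\in P\setminus Z$. Otherwise choose $w\in Z\setminus P$ adjacent to $P$ in $T$. Follow $x\leftrightarrow r\leftrightarrow\dots\leftrightarrow w$, then the edge to $y$, and then, if $v\ne y$, the edge from $y$ to $v$. This walk satisfies (S), so the answer is dependence. The claim follows.

In particular, $Z$ can separate $x,y$ only if $P(Z)=P$. This gives the first two assertions.

Finally, fix the random bits of an algorithm making at most $q$ tests, and give it the common answer at every test. These answers are true for all but at most $q$ models. Its output is correct for at most one of the models for which they are true. It therefore succeeds on at most $q+1$ models, and averaging gives $q+1\ge2m/3$. □

**Lemma 2.** *(shrinking and extending)*

*Proof.* (1) Suppose $Z$ separates $x,y$ and $Z\not\subseteq Ant(x,y)$. Choose $z\in Z\setminus Ant(x,y)$ maximal in the anterior preorder.

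If $z$ has no undirected edge, it is not anterior to any other node of $Z\cup\{x,y\}$. Otherwise its undirected component contains neither $x$ nor $y$, has no incoming arrowhead, and by maximality has no child in $Ant(Z\cup\{x,y\})$. In both cases, a walk satisfying (S) for $Z\setminus\{z\}$ would avoid $z$ and satisfy (S) for $Z$. So $z$ can be deleted.

(2) By (S), adding a node of $Ant(Z\cup\{x,y\})$ preserves the independence. Hence the final set is anterior, and (S) rules out a collider walk. □

**Lemma 3.** *(walks through a hierarchy)*

*Proof.* A *marking* of a $Q$-active walk is a sequence $u_0,\dots,u_r$ of occurrences along it, with the following properties. The first and last are its ends, the others are colliders, and the segment from $u_i$ to $u_{i+1}$ lies inside $Ant(u_i,u_{i+1})$. We use three facts.

- (a) Marking all colliders gives a marking, since every node on a walk without colliders is anterior to one of its ends.
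- (b) An inner mark that is anterior to a neighbouring mark can be dropped.
- (c) By (S), two consecutive marks at distinct nodes are not separated by any subset of $Q$. They lie in $Q$, so they are adjacent or pending.

For (1), take a marking with $r\ge1$ minimal. By (b), no inner mark is anterior to a neighbouring mark. Hence consecutive marks are distinct, and by (c) they are adjacent. The edges between them have arrowheads at all inner marks. They form a collider walk inside $Q$, which contains a collider path.

For (2), take a marking with $r\ge2$ minimal. No two consecutive marks are $x$ and $y$. If $r\ge3$, the same argument gives a collider walk from $x$ to $y$ inside $Ant(x,y)$, which is impossible. So $r=2$, and by (c) the collider $u=u_1$ is adjacent to both $x$ and $y$. Choose $h\in\{x,y\}$ with $u\in Ant(h)$. The segment between $u$ and $h$ is the required walk. □

**Lemma 4.** *(excluded immersions bound the core degree)*

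*Proof.* We use the bound on important cuts (Cygan et al., 2015, §8.2) in the following form. Given nodes $s\ne y$ and an integer $p$, there are at most $4^p$ sets, each avoiding $y$ and having at most $p$ boundary edges, such that every connected set that contains $s$, avoids $y$ and has at most $p$ boundary edges lies in one of them.

Fix $y$. No node $s$ has $t+1$ edge-disjoint paths to $y$. Otherwise $t$ of them would have length at least two, and their second nodes would be the $t$ middle nodes of an immersed $K_{2,t}$.

Call $S\subseteq V(G)\setminus\{y\}$ *feasible* if there is an edge-disjoint system of paths to $y$ with four paths from each member of $S$. By the max-flow min-cut theorem, this holds iff $|\partial U|\ge4|U\cap S|$ for all $U$ avoiding $y$.

We claim that a feasible set has fewer than $3t$ nodes. For $s\in S$, choose one of its paths of length at least two, and let $\tau(s)\ne s$ be the last node before $y$. The map $\tau$ is injective. So the pairs $\{s,\tau(s)\}$ inside $S$ form a graph of degree at most two.

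If $|S|\ge3t$, this graph has an independent set $q_1,\dots,q_t$. Put $v_i=\tau(q_i)$. The chosen path of $q_i$ realizes the edges $q_iv_i$ and $v_iy$, and a second path realizes $q_iy$. The third path of $q_i$ and the fourth of $q_{i+1}$ together contain a path realizing $q_iq_{i+1}$. This immerses $D_t$, which proves the claim.

Let $S$ be a maximal feasible set, and put $p=12t$. Each $s\in S$ lies in a connected set that avoids $y$ and has at most $t$ boundary edges. By maximality, each other node $v\neq y$ lies in a set $U_v$ avoiding $y$ with
$$|\partial U_v|\le4|U_v\cap S|+3\le p.$$
We may replace $U_v$ by its component containing $v$, since the other components satisfy the feasibility inequality.

If $U_v$ misses $S$, it has at most three boundary edges. All remaining nodes are covered by the sets that the important cut bound provides for the nodes $s\in S$. The union of these sets has at most $3t\cdot p\cdot4^p$ boundary edges. We have thus covered $V(G)\setminus\{y\}$ by a core and cells, possibly overlapping.

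For any two sets,
$$|\partial(U\setminus U')|+|\partial(U'\setminus U)|\le|\partial U|+|\partial U'|.$$
So when two sets overlap, one of them can give up the overlap without enlarging its boundary. Repeating this step produces a partition. □

**Lemma 5.** *(chains)*

*Proof.* A passage contains a node of $Ant(h)$ with an arrowhead. This node has a directed path to $h$, which leaves the cell by a third boundary edge. So a passage has exactly two bi-directed boundary edges and one outgoing edge, all inside $Ant(h)$. It follows that the process defining a chain never repeats a passage, and (2) holds.

There are at most $4k$ starting edges. Each gives at most one chain and one terminal cell. Hence $|\partial U|\le4k+3\cdot4k$, which proves (1).

An edge as in (3) is either a boundary edge of a passage, or has both ends outside the chains. In both cases it lies inside $Ant(h)$.

For (4), consider a stretch of the path from the moment it leaves $U_0$. By (3), its first edge is a starting edge. It can leave each passage only by the other bi-directed boundary edge, so it follows the corresponding chain. If it reaches a terminal cell, it cannot leave that cell. Its nodes there lie in $Ant(h)$, so by (3) leaving would make the cell a passage. □

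**Lemma 6.** *(descendant sets are shadows)*

*Proof.* Let the edge from $u\in A$ have an arrowhead at $v$. Let $J$ consist of the children of $v$ in $A$ that are adjacent to $u$. If $(p,q,r)$ is straight and the edge from $p$ has an arrowhead at $q$, then $q\to r$. So the permitted nodes $w_1$ are exactly the children of $v$ in $A$, and all permitted walks are directed.

Conversely, take a shortest directed path from $v$ to a node of $A$. It lies in $A$. Nodes two steps apart on it are nonadjacent, since an edge between them would be directed forwards and would shorten it. So all its triples are straight.

No descendant of $v$ has an undirected edge. Hence $A\setminus De(v)$ is anterior. □

**Lemma 7.** *(separating a node from one anterior to it)*

*Proof.* Use §4.2 with $h=y$. For a union of parts $L$ that includes the core, let $L^+$ consist of $L$ and all cells adjacent to it. Each added cell absorbs a boundary edge of $L$ and contributes at most two new ones. Hence $|\partial L^+|\le2|\partial L|$.

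Take $U_0=L^+$, where $L$ is the union of the core and the part containing $x$. Then $|\partial U_0|\le2(k+3)\le4k$, and $U_0$ contains all neighbours of $x$ in $A$. Lemma 5 gives $|\partial U^+|\le32k$.

*The candidate.* Let $R$ be a chain with end edges $a\leftrightarrow b$ and $b'\leftrightarrow a'$. Let $K_R$ be the district of $b$ in the subgraph induced by $R$. It contains every node of $R$ that lies on a bi-directed boundary edge of a passage. Let $z$ be the head of the exit of the first passage, and put
$$A'=A\setminus\bigl(De(a)\cup De(a')\cup De(z)\bigr),$$
omitting $z$ if $z=y$.

By Lemma 6, $A'$ is anterior and is obtained by removing at most three shadows. It contains $R$, because $R$ is anterior and avoids $a,a',z$. The blanket $B_R$ of $b$ in $A'$ consists of $b$ and the nodes joined to it by a collider path inside $A'$.

All neighbours of $b$ in $A'$ lie in $R$. So do all parents and spouses in $A'$ of nodes of $R$. Therefore $B_R\subseteq R$. Also, $B_R$ contains $K_R$ and all parents of $K_R$.

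Let $Q$ be the hierarchy of the following pieces: the node $x$, the blankets $B_R$, and the ends of edges of $\partial U^+$ that lie in $Ant(y)\setminus\{y\}$. There are at most $1+4k+64k\le70k$ of them. The set $Q$ lies in the anterior set $W'\cap A$, so it contains no pending pair.

*Collider paths.* Every node joined to $x$ by a collider path inside $Q$ lies in $U^+$ or in a chain. This is clear for a single edge. Otherwise the inner nodes form a bi-directed path starting in $U_0$, so by Lemma 5(4) they lie in $U$ or in chains. If the last inner node is in $U$, the end of the path is in $U^+$. If it is in a chain $R$, the end is in $R\cup U$ by Lemma 5(2).

*Separation.* Suppose $Q$ does not separate $x,y$. Then a $Q$-active walk inside $W'$ leads from $x$ to $y$ and visits them only at its ends. Put
$$\Omega=U^+\cup\bigcup_R K_R,$$
and consider the first step from a node $p\in\Omega$ to a node $v\notin\Omega$. Note that $p\ne x$.

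Suppose $p\in K_R$ for some chain $R$. Then $p\in Q$ is a collider, so $v$ is a spouse or a parent of $p$. A spouse would lie in $K_R\cup U\subseteq\Omega$. A parent would be a noncollider in $B_R\subseteq Q$. Both are impossible.

So $p\in U^+$, and the step uses an edge of $\partial U^+$. By Lemma 5(3), both ends lie in $Ant(y)$. If $v=y$, then $p$ is a noncollider in $Q$, which is impossible. Hence $v\in Q$, and $v$ is a collider.

By Lemma 3(1), applied to the walk up to $v$, a collider path inside $Q$ joins $x$ and $v$. Since $v\notin U^+$, it lies in a chain $R$. The step from $p$ enters a passage with an arrowhead, so it uses a bi-directed boundary edge. Thus $v\in K_R\subseteq\Omega$, a contradiction. □

**Lemma 8.** *(separating two nodes when neither is anterior to the other)*

*Proof.* We build a set $S\subseteq W$. Start with $x,y$ and at most $k$ other nodes that meet every path from $x$ to $y$ inside $W$. These exist by Menger's theorem.

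Next consider each $h\in\{x,y\}$ and each common neighbour $u$ of $x,y$ that lies in $Ant(h)$. Let $K$ be the district of $u$ in the subgraph induced by $Ant(h)$. Let $\bar K$ consist of $K$ and its parents, and note that $h\notin\bar K$.

- (i) If some $v\in\bar K$ is not adjacent to $h$, add one such $v$ to $S$.
- (ii) Otherwise add all of $\bar K$ to $S$.

Put $Q=HIE(S)\subseteq W$.

*Separation.* If $Q$ does not separate $x,y$, there is a $Q$-active walk between them that visits them only at its ends. It has an inner node in $S$, and hence a collider. Take $u$, $h$ and the walk $\omega$ given by Lemma 3(2).

In case (i), the pair $\{v,h\}$ differs from $\{x,y\}$, because $v\in Ant(h)$. So it is resolved, and $Sep(v,h)\subseteq Q$. If $v\ne u$, prefix $\omega$ with a collider path from $v$ through $K$ that has an arrowhead at $u$. We obtain a walk from $v$ to $h$ inside $Ant(h)$ with no noncollider in $Q$. This contradicts (S).

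In case (ii), the node after $u$ on $\omega$ lies in $\bar K\subseteq Q$. It is not $h$, so it is a collider and belongs to $K$. The same argument applies to each later node. So $\omega$ never reaches $h$, again a contradiction.

*Counting pieces.* Fix $h$. Case (i) adds at most $k$ nodes. If $h=y$ has at most $k+1$ neighbours in $W$, case (ii) adds at most $k+1$ nodes.

Otherwise $A\cup\{h\}$ is anterior. Apply §4.2, with $U_0$ the union of the core and the cells containing the at most $k$ nodes $u$. By Lemma 5(4), each district $K$ lies within $U$ and the chains.

Suppose a district $K$ of case (ii) meets a chain $R$. It then contains an end edge of $R$, and hence a bi-directed path through all its passages. Every node added in case (ii) is adjacent to $h$, and a passage has only one exit. So each passage of $R$ contains exactly one such node, and this node lies on all three boundary edges of the passage. These nodes form the only path from $b$ to $b'$ in $A\setminus\{a,a',h\}$. They are therefore a track.

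Any other node added in case (ii) is of one of two kinds. It may lie in $U$, and then its edge to $h$ belongs to $\partial U$. Or it lies outside $U$ and is a parent of a node in $U$, since chains are anterior. Distinct nodes give distinct edges of $\partial U$, so there are at most $16k$ of them.

In total, $S$ is a union of at most $2+k+2(k+4k+16k)\le70k$ pieces. □

**Lemma 9.** *(the search makes progress)*

*Proof.* Choose a pending pair $x,y$ in $A\cup C$ for which $W=Ant(x,y)$ has minimum size.

The two nodes are not mutually anterior. If they were, $W$ would induce an undirected graph, and Menger's theorem would give a separating set of size at most $k$. Since $A$ is finished, we may name them so that $y\in C$ and $y\notin Ant(x)$.

*Step 1: all edges at $y$ inside $W$ have an arrowhead at $y$.* Suppose $y$ has an undirected edge. Then $Ant(y)$ is its undirected component, which has no incoming arrowhead and no node anterior to $x$. No edge joins it to $Ant(x)$, so $\varnothing$ separates $x,y$, contrary to hypothesis. Also, $y$ has no child in $Ant(y)$ or in $Ant(x)$.

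Thus $W\setminus\{y\}$ is anterior. By the choice of $W$, it contains no pending pair. This step uses only $y\notin Ant(x)$.

Call $y$ *heavy* if it has more than $k+1$ neighbours in $W$.

*Step 2: if $y$ is heavy, then $A\cup\{y\}$ is anterior.* Suppose $y$ has a neighbour $w\in W\cap C$. Since $y,w$ have at most $k$ common neighbours, another neighbour $u\in W$ of $y$ is not adjacent to $w$. By Step 1, the pair $u,w$ is resolved. The set $Ext(u,w)$ meets $C$, so it contains $y$. It then contains the collider path $u,y,w$, contradicting Lemma 2. Hence all neighbours of $y$ in $W$, including its parents, lie in $A$.

*Step 3: the case $x\in A$.* If $x\in Ant(y)$, the parents of $y$ separate $x,y$ by (S). So $y$ is heavy, and Lemma 7 applies.

If $x\notin Ant(y)$, Step 1 applies to $x$ as well. Then $\{x,y\}$ is the only pending pair in $W$, and Lemma 8 applies by Step 2.

*Step 4: the case $x\in C$.* We first show that $y$ is heavy. Otherwise the set $Z$ of its neighbours in $W$ fails to separate $x,y$. Follow a path given by (S) from $y$ to the first later node $v$ outside $Z$. This is a collider path inside $W$, and $v$ is not adjacent to $y$.

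If $y,v$ is pending, minimality gives $Ant(y,v)=W$, which cannot contain such a path. If it is resolved, $Ext(y,v)$ contains $C$, hence $x$, hence $W$. This contradicts Lemma 2. So $y$ is heavy.

By Step 2, $x\notin Ant(y)$. The roles of $x$ and $y$ can therefore be exchanged, and $A\cup\{x,y\}$ is anterior. Since $y$ is heavy, it has a neighbour $a\in A\cap W$ that is not adjacent to $x$. The pair $a,x$ is resolved by Step 1, and $F=Ext(a,x)$ contains $C$. So $(F\cap A)\cup\{x,y\}$ is anterior.

A collider path from $x$ to $y$ inside this set would end with an arrowhead at $y$. Appending the edge from $y$ to $a$ would give a collider walk from $x$ to $a$ inside $F$, contradicting Lemma 2. Hence the candidate $F\cap A$ separates $x,y$. □
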